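# A Short Proof of Order Optimality for Multi-Armed Bandits on Partially Revealed Unit Interval Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandit problem of Xu, Vakili, Zhao and Swami is revisited, in which the player is told, for all or some pairs of arms, whether their mean rewards are close. A short proof is given of their main theorem: both of their policies are order optimal in the number of arms and in the horizon. The index rules are analyzed path by path through one integrable random variable per set of arms. The lower bound is an application of Jensen's inequality, and random side information is handled by completing a square. The accompanying NP-completeness theorem is obtained by a single reduction from 3-coloring. One finite-time bound of the original paper is shown to fail as printed and is proved with corrected constants.

**Index Terms.** Multi-armed bandits, unit interval graph, side information, order optimality.

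## 1 Introduction

In recommendation, advertising and channel selection, a learner often faces more options than it can afford to test. In the multi-armed bandit model with unrelated arms, each suboptimal arm adds a term of order $\log T$ to the regret over a horizon $T$ [2], [3]. A smaller regret requires prior knowledge of how the arms are related.

Xu, Vakili, Zhao and Swami [1] studied knowledge of which pairs of arms have close means. This relation forms a unit interval graph (UIG). They designed a policy LSDT-CSI for a fully revealed graph and a policy LSDT-PSI for a partially revealed one. Their main theorem is that both have the best possible order of regret. We give a simpler proof.

### 1.1 Main Results

Let $k^*$ be one plus the number of suboptimal arms that have the same closed neighborhood as an optimal arm.

**Main Theorem** ([1]). *Under the hypotheses stated in Theorems 2 and 3 and Corollary 1, every uniformly good policy has regret $\Omega(k^*\log T)$. LSDT-CSI has regret $O(k^*\log T)$, and so does LSDT-PSI on average over randomly revealed side information.*

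Theorems are numbered as in [1], and no result of [1] is used. The simplifications are as follows.

In the case of complete side information, the original upper bound sums the probabilities of three events over the time and two sample counts. We replace this with an explicit random variable of mean at most $\pi^2/3$, after which time all confidence intervals of a set of arms are valid. The rest is deterministic, and the same lemma covers all three index rules of the two policies. The original lower bound splits on the likelihood ratio and uses a law of large numbers at random sample sizes. Ours applies Jensen's inequality to the logarithm of a play count.

In the case of partial side information, the original analysis assigns elimination rounds to the arms and treats three cases. We use one invariant of the surviving arms. To average over the side information, [1] conditions on successful offline elimination, applies Hoeffding's inequality and separates two ranges of the revelation probability. We give weights that are feasible for every realization, so that only a variance is needed. For NP-completeness, one reduction replaces a chain of three.

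Three statements of [1] need comment. The limit in Theorem 3 is read as a lower limit, and the probability in Theorem 5 is read arm by arm, as in the original proofs. The constants printed in Theorem 6 are incorrect, as Sec. 6 shows, so we prove that theorem with corrected constants. The Main Theorem is unaffected.

### 1.2 Related Work

We know of no proof of the Main Theorem other than that of [1]. Earlier work on its ingredients is of three types.

The first type concerns upper bounds. The event decomposition in [1] comes from [3]. It also underlies the analysis of a similar two-level policy in [4]. Examining the last play of an arm once all estimates are accurate is a standard device [5], [6]. The exponential supermartingale and the Gaussian averaging in Lemma 1 are standard as well [7, Ch. 2]. Our step is to combine them in the variable $W_C$ of Sec. 2.2. The elimination scheme descends from [8], [9], and a related scheme is analyzed on a single good event in [10].

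The second type concerns lower bounds. The shortest derivation of the Lai–Robbins bound [2] known to us is that of Garivier, Ménard and Stoltz [11]. It uses the chain rule, a data-processing inequality for bounded variables and an estimate of the binary divergence. We keep their idea of testing with a play count instead of an event, and dispense with the last two tools. Our inequality is an instance of the elementary half of the Donsker–Varadhan formula [12]. The alternative reward models are those of [1].

The third type concerns graphs. The structure of the ends of a UIG is classical [13], [14]. The hardness proof in [1] adapts gadgets for the UIG sandwich problem [15]. Alam et al. [16] encode coloring by dissimilarity constraints when the range of values is prescribed. In our reduction, requiring a node to be leftmost halves the available range.

## 2 Multi-Armed Bandits on Unit Interval Graphs

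### 2.1 Problem Formulation

The arms form the set $\mathcal V=\{1,\dots,K\}$. At time $t$ a possibly randomized policy plays an arm $\pi_t$ and receives a fresh sample $X_t$ from its distribution. Arm $i$ has mean $\mu_i$. A variable $X$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{u(X-\mathbb EX)}\le e^{\sigma^2u^2/2}$ for all real $u$.

Fix a best arm $i_{\max}$ and a worst arm $i_{\min}$. Put $\mu^*=\mu_{i_{\max}}$, $\Delta_i=\mu^*-\mu_i$ and $\mathcal A=\{i:\Delta_i=0\}$. The largest gap is $\Delta_{\max}$, and the smallest positive gap is $\Delta_{\min}$.

For a set $C$ of arms, $\tau_C(t)$ counts the plays in $C$ up to time $t$, and $\bar x_C(t)$ is the average of their rewards. We write $i$ for $\{i\}$ in subscripts. The regret is
$$R(T)=\sum_i\Delta_i\,\mathbb E\tau_i(T).$$

Given $\epsilon>0$, the graph $\mathcal G^*$ joins distinct arms $i,j$ when $|\mu_i-\mu_j|<\epsilon$. Its closed neighborhoods are denoted by $\mathcal N[i]$. As in [1], we take $\mathcal G^*$ to be connected and not complete; Sec. 5 covers the other cases.

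The player knows a set $\mathcal E^S$ of edges and a set $\mathcal E^D$ of non-edges. This side information is *complete* if it covers all pairs, and *partial* in general. An arm is a *candidate* if it is optimal for some mean vector consistent with the side information.

### 2.2 Two-Step Learning Structure

Each policy first discards arms offline and then learns online from pooled rewards. For $\sigma$-sub-Gaussian rewards, all the index rules use
$$U_C(t)=\bar x_C(t)+\sigma\sqrt{8\log t/\tau_C(t)},$$
with $U_C(t)=\infty$ when $\tau_C(t)=0$.

Fix $T$. For $s\ge1$, define the normalized noise in the first $s$ plays of $C$ by
$$Z_{C,s}=\frac1{\sigma\sqrt s}\sum_{t=1}^T\mathbb I\{\pi_t\in C,\ \tau_C(t-1)<s\}\,(X_t-\mu_{\pi_t}).$$
If $t\le T$ and $\tau_C(t)=s$, then
$$\min_{i\in C}\mu_i\ \le\ \bar x_C(t)-\sigma Z_{C,s}/\sqrt s\ \le\ \max_{i\in C}\mu_i,\tag{1}$$
because the middle term is an average of means in $C$. Put
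$$W_C=\sum_{s\ge1}s^{-2}\exp(3Z_{C,s}^2/8).$$

**Lemma 1.** *Under any policy, $\mathbb EW_C\le\pi^2/3$, and $\mathbb P(Z_{C,s}^2\ge2\ell)\le2e^{-\ell}$ for all $\ell>0$.*

**Lemma 2.** *Let $n\ge0$, and let $C,D$ be sets of arms with $\delta=\min_{i\in D}\mu_i-\max_{i\in C}\mu_i>0$. Consider a sample path on which $\pi_{t+1}\in C$ implies $\tau_C(t)\le n$ or $U_C(t)\ge U_D(t)$, for every $t<T$. On this path,*
$$\tau_C(T)\le1+\max\Big\{n,\ \frac{32\sigma^2\log T}{\delta^2},\ W_C,\ W_D\Big\}.$$

*Proof.* Both lemmas are proved in Appendix A.

We will use the consequence $\mathbb E(1+W_C+W_D)<8$.

## 3 Complete Side Information

### 3.1 Offline Elimination

Two arms are *equivalent* if their closed neighborhoods coincide. Let $\mathcal B_{\max}$ and $\mathcal B_{\min}$ be the classes of $i_{\max}$ and $i_{\min}$. They are distinct because $\mathcal G^*$ is not complete. Let $\underline\mu$ be the least mean in $\mathcal B_{\max}$. The first step of LSDT-CSI computes the set $\mathcal B^*$ of candidates.

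**Theorem 1.** *We have $\mathcal B^*=\mathcal B_{\max}\cup\mathcal B_{\min}$. Every arm outside $\mathcal B_{\max}$ has mean less than $\underline\mu$.*

*Proof.* See Appendix B.

The proof shows that $j$ is a candidate exactly when $\mathcal N[j]$ is a clique whose removal leaves a connected or empty graph. This is a polynomial-time test. The implementation in [1] uses the breadth-first search of [14], a choice that has no bearing on regret.

### 3.2 Online Aggregation

> **LSDT-CSI, Step 2** ($\sigma=1$). Sample every candidate once. At each later time $t+1$, choose the class $C\subseteq\mathcal B^*$ with the larger $U_C(t)$, and play an arm $j\in C$ maximizing $U_j(t)$.

### 3.3 Order Optimality

Let $\delta_0=\min_{j\in\mathcal B_{\min}}\Delta_j-\max_{k\in\mathcal B_{\max}}\Delta_k$, which is positive by Theorem 1.

**Theorem 2.** *For $1$-sub-Gaussian rewards, LSDT-CSI satisfies*
$$R(T)\le\Big(\frac{32\Delta_{\max}}{\delta_0^2}+\sum_{i\in\mathcal B_{\max}\setminus\mathcal A}\frac{32}{\Delta_i}\Big)\log T+8\Delta_{\max}|\mathcal B^*|.$$

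*Proof.* See Appendix C.

For the lower bound, arm $i$ has a density $f(\cdot;\theta_i)$ from a family whose means $\mu(\theta)$ take all real values. Let $I(\theta\|\rho)$ denote the Kullback–Leibler divergence.

**Assumption 1.** If $\mu(\rho)>\mu(\theta)$, then $0<I(\theta\|\rho)<\infty$.

**Assumption 2.** If $\mu(\rho)>\mu(\theta)$, then $I(\theta\|\rho')\to I(\theta\|\rho)$ as $\mu(\rho')\downarrow\mu(\rho)$.

A policy is *uniformly good* if $R(T)=o(T^\alpha)$ for every instance and every $\alpha>0$. For $j\notin\mathcal B_{\max}$, choose $\theta'_j$ with
$$\mu(\theta_j')=\begin{cases}\mu^*+\underline\mu-\mu_{i_{\min}},&j\in\mathcal B_{\min},\\ \mu^*+\underline\mu-\mu_j,&j\notin\mathcal B^*.\end{cases}\tag{2}$$
Let $C_1$ be the minimum of $\sum_i\Delta_ix_i$ over $x\ge0$ subject to
$$\sum_{j\notin\mathcal B_{\max}}x_jI(\theta_j\|\theta'_j)\ge1,\qquad x_iI(\theta_i\|\theta_{i_{\max}})\ge1\quad(i\in\mathcal B_{\max}\setminus\mathcal A).\tag{3}$$
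This is the linear program of [1].

**Theorem 3.** *Under Assumptions 1 and 2, every uniformly good policy satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge C_1=\min_{j\notin\mathcal B_{\max}}\frac{\Delta_j}{I(\theta_j\|\theta_j')}+\sum_{i\in\mathcal B_{\max}\setminus\mathcal A}\frac{\Delta_i}{I(\theta_i\|\theta_{i_{\max}})}.$$

*Proof.* See Appendix D.

**Remark 1.** In both theorems the coefficient of $\log T$ is a sum of $k^*=1+|\mathcal B_{\max}\setminus\mathcal A|$ positive terms. For fixed gaps and divergences, LSDT-CSI is therefore order optimal.

## 4 Partial Side Information

### 4.1 Offline Elimination

A *placement* for $(\mathcal V,\mathcal E^S,\mathcal E^D)$ is a vector $x\in\mathbb R^{\mathcal V}$ with $|x_u-x_v|<1$ on $\mathcal E^S$ and $|x_u-x_v|\ge1$ on $\mathcal E^D$. Equivalently, the intervals $(x_u,x_u+1)$ represent a UIG consistent with the side information.

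The problem LEFTANCHOR takes a node and side information that is promised to have a placement. It asks whether some placement puts that node leftmost. Up to scaling and reflection, this asks whether the node is a candidate.

**Theorem 4.** *LEFTANCHOR is NP-complete.*

*Proof.* See Appendix E.

The policy therefore uses a local test.

> **LSDT-PSI, Step 1.** Discard each arm $i$ for which some $j,k$ satisfy $(i,j),(i,k)\in\mathcal E^S$ and $(j,k)\in\mathcal E^D$. Call the remaining set $\mathcal B_0$.

The neighborhoods $\mathcal N[i_{\max}]$ and $\mathcal N[i_{\min}]$ are cliques, so $\mathcal B_0$ always contains $\mathcal B_{\max}\cup\mathcal B_{\min}$. Under the following assumptions it contains little else.

**Assumption 3.** Each equivalence class other than $\mathcal B_{\max}$ and $\mathcal B_{\min}$ is adjacent to two other classes that are not adjacent to each other.

**Assumption 4.** Each class has at least $\kappa\log K$ arms, where $\kappa>0$.

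**Assumption 5.** Pairs are revealed independently, edges with probability $p_S$ and non-edges with probability $p_D$, where $p_S^2p_D\ge1-e^{-2/\kappa}$.

**Theorem 5.** *Under Assumptions 3–5, each arm outside $\mathcal B^*$ is discarded with probability at least $1-K^{-2}$. Hence $\mathbb E|\mathcal B_0\setminus\mathcal B^*|\le1/K$.*

*Proof.* See Appendix F.

### 4.2 Online Aggregation

Let $\mathcal G'$ be the graph that $\mathcal E^S$ induces on $\mathcal B_0$, with closed neighborhoods $\mathcal N'[i]$. Let $z$ attain
$$C_2=\min\Big\{\sum_{i\in\mathcal B_0}z_i:\ z\ge0,\ \sum_{j\in\mathcal N'[i]}z_j\ge1\text{ for all }i\in\mathcal B_0\Big\}.\tag{4}$$
The policy has a parameter $\lambda>0$. Define
$$\epsilon_m=\frac{8\cdot2^{-m}}{\sqrt{2\lambda}},\qquad m^*=\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil,\qquad m_f=\min\Big\{m^*,\Big\lfloor\frac12\log_2\frac Te\Big\rfloor\Big\},$$
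$$\ell_m=\log(T/4^m),\qquad n_j(m)=\lceil\lambda z_j4^m\ell_m\rceil.$$
We take $m^*\ge0$, that is, $\lambda<128/\epsilon^2$. Otherwise the loop below is empty and the policy never aggregates.

> **LSDT-PSI, Step 2** ($\sigma=1/2$). In epoch $m=0,\dots,m_f$:
>
> 1. If $\mathcal B_m$ has one arm, play it for all remaining time.
> 2. Otherwise, raise to $n_j(m)$ the play count of each $j$ with $\mathcal N'[j]\cap\mathcal B_m\ne\emptyset$.
> 3. For $i\in\mathcal B_m$, compute $\hat x_i=\bar x_{\mathcal N'[i]}$ and $r_i=\sqrt{\ell_m/(2\tau_{\mathcal N'[i]})}$. Keep $i$ in $\mathcal B_{m+1}$ exactly when
> $$\hat x_i+r_i+\epsilon>\max_{k\in\mathcal B_m}(\hat x_k-r_k).\tag{5}$$
>
> At each later time $t+1$, play an arm $j\in\mathcal B_{m_f+1}$ maximizing $U_j(t)$.

### 4.3 Order Optimality

Let $\bar\epsilon=\epsilon_{m^*}\in(\epsilon/2,\epsilon]$ and $\mathcal Q=\{i\in\mathcal B_0:\Delta_i>4\epsilon\}$. For $i\in\mathcal B_0$, put
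$$\hat\Delta_i=\max\Big\{\min_{j\in\mathcal N'[i]}\Delta_j-3\epsilon,\ \bar\epsilon\Big\},\qquad w_i=\max\Big\{\lambda,\frac{32}{\hat\Delta_i^2}\Big\}.$$

**Theorem 6.** *For any partially revealed UIG and $\frac12$-sub-Gaussian rewards, LSDT-PSI satisfies*
$$R(T)\le\Big(\sum_{j\in\mathcal B_0\setminus(\mathcal Q\cup\mathcal A)}\Delta_j\max\Big\{\frac8{\Delta_j^2},z_jw_j\Big\}+\sum_{i\in\mathcal Q}\Delta_iz_iw_i\Big)\log T+(8+3\cdot4^{m^*})\Delta_{\max}|\mathcal B_0|.$$

*Proof.* See Appendix G.

**Remark 2.** Up to an $O(|\mathcal B_0|)$ term independent of $T$, the bound printed in [1] is this one with $\epsilon$ in place of $\bar\epsilon$ and with $\lambda$ omitted from $w_i$. The two agree when $\bar\epsilon=\epsilon$ and $\lambda\le32/\hat\Delta_i^2$ for all $i$. Sec. 6 shows that neither correction can be dropped.

**Remark 3.** Since $w_i\le128/\epsilon^2$, the coefficient of $\log T$ is at most
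$$\frac{128\Delta_{\max}}{\epsilon^2}\,C_2+\frac8{\Delta_{\min}}\,|\mathcal B_0\setminus(\mathcal Q\cup\mathcal A)|.\tag{6}$$
As $C_2$ is at most the domination number of $\mathcal G'$, this is the order claimed in [1].

**Corollary 1.** *Suppose in addition that Assumptions 3–5 hold and that $\Delta_i>4\epsilon$ on $\mathcal B_{\min}$. Averaged over the side information, the regret of LSDT-PSI satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\le\frac{128\Delta_{\max}}{\epsilon^2}\Big(\frac6{p_S}+1\Big)+\frac{8k^*}{\Delta_{\min}}.$$

*Proof.* See Appendix H.

A player who knows $\mathcal G^*$ can simulate the random revelation, so Theorem 3 also applies in this setting. Theorems 2 and 3 and Corollary 1 together give the Main Theorem.

## 5 Extensions

If $\mathcal G^*$ is complete, there is one class. The proofs of Theorems 2 and 3 then apply with the first term of each coefficient deleted.

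Suppose that $\mathcal G^*$ has $M\ge2$ components. They can be reordered and reflected separately, so the candidates are the end classes of the components. The second assertion of Theorem 1 does not use connectivity. Lemma 2 therefore applies to each of the at most $2M-1$ candidate classes other than $\mathcal B_{\max}$.

For the lower bound, translate any one component not containing $i_{\max}$ above $\mu^*+\epsilon$. By (8) below, that component receives $\Omega(\log T)$ expected plays. The constraints on $\mathcal B_{\max}\setminus\mathcal A$ are unchanged. Thus LSDT-CSI attains the optimal order $(M+|\mathcal B_{\max}\setminus\mathcal A|)\log T$.

## 6 Numerical Examples

Two exact computations justify the corrections in Theorem 6. In both, $\epsilon=0.1$, rewards are constant and no pair is revealed, so every $z_i$ equals $1$.

**Rounding of the last epoch.** Take the means $0,0.05,0.1$ and $\lambda=1/8$. Then $m^*=8$ and $\lambda4^{m^*}=8192$. All gaps are at most $\epsilon$, so every arm always passes (5). Hence
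$$R(T)\ge0.15\cdot8192\log T-O(1).$$
The printed bound is $0.15\cdot3200\log T+O(1)$.

**Cost of the first epoch.** Take the means $k/20$ for $0\le k\le20$ and $\lambda=3200$. Then $m^*=0$ and $\bar\epsilon=\epsilon$. For large $T$, epoch $0$ alone costs at least $3200\sum_i\Delta_i\log T$. In the printed bound, the factor multiplying $\Delta_i\log T$ is $3200$ when $0<\Delta_i\le0.4$. It is $32/(\Delta_i-0.3)^2<3200$ when $\Delta_i>0.4$, so the bound fails again.

## 7 Conclusion

Order optimality on unit interval graphs follows from a pathwise comparison of two indices, an invariant of the elimination test, Jensen's inequality and a variance computation. The leading constants of [1] are retained for complete side information and corrected for partial side information. Both upper bounds now have explicit remainders.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Write $Z=Z_{C,s}$, and let $J_t$ be the indicator in its definition. It is determined before $X_t$ is drawn. Given the past and $\pi_t$, the factor
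$$\exp\Big(\frac{uJ_t(X_t-\mu_{\pi_t})}{\sigma\sqrt s}-\frac{u^2J_t}{2s}\Big)$$
thus has mean at most $1$. The product over $t\le T$ also has mean at most $1$. Since $\sum_tJ_t\le s$, we get $\mathbb Ee^{uZ}\le e^{u^2/2}$.

Markov's inequality with $u=\pm\sqrt{2\ell}$ gives the tail bound. For an independent standard normal variable $g$,
$$\mathbb Ee^{3Z^2/8}=\mathbb Ee^{\sqrt3\,gZ/2}\le\mathbb Ee^{3g^2/8}=2.$$
Hence $\mathbb EW_C\le2\sum_ss^{-2}=\pi^2/3$. ∎

*Lemma 2.* Let $t+1\le T$ be the last time at which $C$ is played; if there is none, there is nothing to prove. Put $s=\tau_C(t)=\tau_C(T)-1$. We may assume $s>\max\{n,W_C,W_D\}$. Then $U_C(t)\ge U_D(t)$, and $t\ge s$ exceeds both $W_C$ and $W_D$.

For $B\in\{C,D\}$ and $1\le q\le t$,
$$\exp(3Z_{B,q}^2/8)\le q^2W_B\le t^3,$$
so $|Z_{B,q}|\le\sqrt{8\log t}$. By (1),
$$\min_{i\in D}\mu_i\le U_D(t)\le U_C(t)\le\max_{i\in C}\mu_i+2\sigma\sqrt{8\log t/s}.$$
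Therefore $s\le32\sigma^2\log T/\delta^2$. ∎

## Appendix B: Proof of Theorem 1

Giving an arm the mean of an equivalent arm preserves the graph. So does negating all means. Thus every arm of $\mathcal B_{\max}\cup\mathcal B_{\min}$ is a candidate.

Conversely, let $j$ be optimal for some consistent mean vector, and sort the arms by that vector. Consecutive arms are adjacent, since $\mathcal G^*$ is connected. The set $\mathcal N[j]$ is a clique and a final segment of this order, so its complement is connected or empty.

Under the true means, this complement consists of the arms at least $\epsilon$ above $\mu_j$ and the arms at least $\epsilon$ below it. No edge joins the two groups, so one of them is empty. Hence $\mathcal N[j]$ contains an arm $v\in\{i_{\max},i_{\min}\}$. Both $\mathcal N[j]$ and $\mathcal N[v]$ are cliques containing $j$ and $v$, so each contains the other. Thus $j$ is equivalent to $v$.

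For the second assertion, note that $\mu^*-\underline\mu<\epsilon$. For $x\in[\underline\mu,\mu^*]$ we then have
$$\{k:|\mu_k-x|<\epsilon\}=\{k:\mu_k>x-\epsilon\}=\mathcal N[i_{\max}].\tag{7}$$
The last equality holds because the middle set is monotone in $x$ and equals $\mathcal N[i_{\max}]$ at both endpoints. So every arm with mean at least $\underline\mu$ lies in $\mathcal B_{\max}$. ∎

## Appendix C: Proof of Theorem 2

After initialization, $\mathcal B_{\min}$ is played only when its index is at least that of $\mathcal B_{\max}$. Apply Lemma 2 to these classes with $n=|\mathcal B_{\min}|-1$, and take expectations using Lemma 1:
$$\mathbb E\tau_{\mathcal B_{\min}}(T)\le32\log T/\delta_0^2+8|\mathcal B_{\min}|.$$
An arm $i\in\mathcal B_{\max}\setminus\mathcal A$ is replayed only when its index is at least that of $i_{\max}$. The same lemmas with $n=0$ give
$$\mathbb E\tau_i(T)\le32\log T/\Delta_i^2+8.$$
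Multiply these bounds by $\Delta_{\max}$ and $\Delta_i$, respectively, and add. ∎

## Appendix D: Proof of Theorem 3

Call $\rho=(\rho_1,\dots,\rho_K)$ an *alternative* if its graph is $\mathcal G^*$, every $I(\theta_j\|\rho_j)$ is finite, and no arm of $\mathcal A$ is optimal under $\rho$. We claim that every alternative satisfies
$$\liminf_{T\to\infty}\frac1{\log T}\sum_jI(\theta_j\|\rho_j)\,\mathbb E\tau_j(T)\ge1.\tag{8}$$

Let $Y=\tau_{\mathcal A}(T)$ and
$$L=\sum_{t=1}^T\log\frac{f(X_t;\theta_{\pi_t})}{f(X_t;\rho_{\pi_t})}.$$
Conditioning each term on $\pi_t$ shows that $\mathbb EL$ is the sum in (8). The policy has the same side information in both models, so $e^{-L}$ is the likelihood ratio of the history. Jensen's inequality and a change of measure give
$$\mathbb E\log(1+Y)-\mathbb EL\le\log\mathbb E\big[(1+Y)e^{-L}\big]\le\log(1+\mathbb E_\rho Y).$$
By concavity on $[0,T]$, we have $\log(1+Y)\ge(Y/T)\log(1+T)$. Therefore
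$$\mathbb EL\ge\frac{\mathbb EY}{T}\log(1+T)-\log(1+\mathbb E_\rho Y).$$
Uniform goodness gives $\mathbb EY/T\to1$ and $\mathbb E_\rho Y=o(T^\alpha)$ for every $\alpha>0$. This proves (8).

We use two kinds of alternative. Both only raise means, so their divergences are finite by Assumption 1.

*Raising one arm.* Let $i\in\mathcal B_{\max}\setminus\mathcal A$. Moving its mean to $\mu^*$ preserves the graph. So does a further small increase $\eta>0$, because edges are strict inequalities and non-neighbors only become more distant. Apply (8) and let $\eta\downarrow0$. Assumption 2 gives
$$\liminf_{T\to\infty} I(\theta_i\|\theta_{i_{\max}})\,\mathbb E\tau_i(T)/\log T\ge1.$$

*Reflecting the other classes.* Replace $\mu_k$ by $\mu^*+\underline\mu-\mu_k$ for all $k\notin\mathcal B_{\max}$. By Theorem 1 the new means exceed $\mu^*$. Their mutual distances are unchanged. The new distance from $k$ to $j\in\mathcal B_{\max}$ is $|\mu_k-x|$, where $x=\mu^*+\underline\mu-\mu_j\in[\underline\mu,\mu^*]$. By (7), the graph is preserved. Now give every arm of $\mathcal B_{\min}$ the new mean of $i_{\min}$. The graph is again preserved, so the parameters (2), with $\mathcal B_{\max}$ unchanged, form an alternative.

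It follows that for any $c>1$, the vector $x_j=c\,\mathbb E\tau_j(T)/\log T$ satisfies (3) for all large $T$. Hence $\liminf R(T)/\log T\ge C_1$. The constraints in (3) involve disjoint sets of variables, which gives the closed form of $C_1$. ∎

## Appendix E: Proof of Theorem 4

A certificate is the left-to-right order of the nodes. Given this order, the conditions on a placement are linear inequalities. Linear programming tests them in polynomial time, by maximizing a common slack in the strict ones. So the problem is in NP.

It is NP-complete to decide whether a graph $H$ of maximum degree at most four is 3-colorable [17]. Given $H$, let $\mathcal E^D$ be its edge set. Add a root $o$, and join it to each vertex $u$ of $H$ by a separate path of three $\mathcal E^S$-edges through two new nodes.

Any proper coloring $c$ of $H$ with values in $\{\pm\frac12,\pm\frac32,\pm\frac52\}$ gives a placement. Put $o$ at $0$ and $u$ at $c(u)$, and space each path evenly, so that its steps have length at most $5/6$. Greedy coloring needs at most five colors, so the promise always holds.

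If $H$ is 3-colorable, use the three positive values; then $o$ is leftmost. Conversely, suppose that a placement has $o$ leftmost, at $0$. The paths force $0\le x_u<3$ for every vertex $u$ of $H$. Adjacent vertices of $H$ are at least $1$ apart, so $u\mapsto\lfloor x_u\rfloor$ is a proper 3-coloring. ∎

## Appendix F: Proof of Theorem 5

This short argument is the one in [1]. For $i\notin\mathcal B^*$, Assumptions 3 and 4 provide at least $\kappa\log K$ disjoint non-adjacent pairs of neighbors of $i$. Each pair independently triggers Step 1 with probability $p_S^2p_D$. So $i$ survives with probability at most $(1-p_S^2p_D)^{\kappa\log K}\le K^{-2}$. Summing over $i$ bounds the expectation. ∎

## Appendix G: Proof of Theorem 6

If $T<e\,4^{m^*}$, the remainder term already exceeds $\Delta_{\max}T$. Otherwise $m_f=m^*$, and $\ell_m\ge1$ in every epoch. Then $\ell_{m-1}=\ell_m+\log4\le4\ell_m$, so the targets $n_j(m)$ are nondecreasing in $m$. When $i\in\mathcal B_m$ is tested, its neighborhood has therefore been played exactly
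$$s_{i,m}=\sum_{j\in\mathcal N'[i]}n_j(m)\ge\lambda4^m\ell_m$$
times. This number is not random, and it gives $r_i\le\epsilon_m/8$.

Let $F$ be the event that $Z_{\mathcal N'[i],s_{i,m}}^2<2\ell_m$ for all $i\in\mathcal B_0$ and $0\le m\le m^*$. By Lemma 1, its complement contributes at most
$$\Delta_{\max}T\cdot|\mathcal B_0|\sum_{m=0}^{m^*}\frac{2\cdot4^m}{T}\le3\cdot4^{m^*}\Delta_{\max}|\mathcal B_0|$$
to the regret. From now on, fix a path in $F$.

By (1), at every test,
$$\mu_i-\epsilon-r_i<\hat x_i<\min\{\mu_i+\epsilon,\mu^*\}+r_i.$$
The right side of (5) is thus below $\mu^*$, while for $i=i_{\max}$ the left side is above $\mu^*$. So $i_{\max}$ always survives. Comparing any survivor $j$ with $k=i_{\max}$ in (5) gives $\Delta_j<3\epsilon+2r_j+2r_{i_{\max}}$. This is the invariant:
$$j\in\mathcal B_{m+1}\quad\Longrightarrow\quad\Delta_j<3\epsilon+\epsilon_{m+1}.\tag{9}$$

If arm $i$ is played in an epoch $m\ge1$, then $\mathcal N'[i]$ meets $\mathcal B_m$. By (9) and $\bar\epsilon\le\epsilon_m$, we have $\hat\Delta_i\le\epsilon_m$. Hence $\lambda4^m=32/\epsilon_m^2\le w_i$. The same bound holds for $m=0$, since $\lambda\le w_i$. So every play of $i$ in item 2 of the policy starts from a count of at most $z_iw_i\log T$. Item 1 plays only $i_{\max}$.

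By (9), no arm of $\mathcal Q$ survives epoch $m^*$. Thus $\tau_i(T)\le1+z_iw_i\log T$ for $i\in\mathcal Q$. For any other suboptimal $j\in\mathcal B_0$, apply Lemma 2 with $C=\{j\}$, $D=\{i_{\max}\}$ and $n=z_jw_j\log T$:
$$\tau_j(T)\le\max\{z_jw_j,\ 8/\Delta_j^2\}\log T+1+W_j+W_{i_{\max}}.$$
Multiply by the gaps, sum, and integrate over $F$, using $\mathbb E(1+W_j+W_{i_{\max}})<8$. ∎

## Appendix H: Proof of Corollary 1

We exhibit a feasible point $y$ of (4). Let $C$ be $\mathcal B_{\max}$ or $\mathcal B_{\min}$. It is a clique of $\mathcal G^*$ and is always contained in $\mathcal B_0$. For $i\in C$, the number $d_i=|\mathcal N'[i]\cap C|$ is therefore distributed as $1+\mathrm{Bin}(|C|-1,p_S)$. Its mean $d$ is at least $p_S|C|$, and its variance is at most $d$. Set
$$y_i=\frac2d+\Big(1-\frac{d_i}d\Big)^2\qquad(i\in C).$$
Set $y_i=1$ on $\mathcal B_0\setminus\mathcal B^*$, which satisfies the constraints of those arms. For $i\in C$ and every realization of the side information,
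$$\sum_{j\in\mathcal N'[i]}y_j\ge\frac{2d_i}d+\Big(1-\frac{d_i}d\Big)^2=1+\frac{d_i^2}{d^2}\ge1.$$
So $y$ is feasible. Moreover, $\mathbb E\sum_{i\in C}y_i\le3|C|/d\le3/p_S$. With Theorem 5, this gives $\mathbb EC_2\le6/p_S+1$.

Since $\mathcal B_{\min}\subseteq\mathcal Q$, Theorem 5 also gives
$$\mathbb E|\mathcal B_0\setminus(\mathcal Q\cup\mathcal A)|\le|\mathcal B_{\max}\setminus\mathcal A|+1=k^*.$$
Take expectations in (6). The remainder in Theorem 6 is at most $(8+3\cdot4^{m^*})\Delta_{\max}K$, which does not depend on $T$, and the corollary follows. ∎
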